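\documentclass[10pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Nh}{\mathcal{N}_h}

\title{\Large\textbf{From Boarding Priority to Dynamic User Equilibrium\\ on General Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transit assignment with implicit priority enforces first-come-first-served (FCFS) boarding without simulating it. Its equilibria, however, allow identical passengers to incur different costs, and their relation to dynamic user equilibrium (DUE) in continuous time has been unclear. We study the model of \citet{nguyen} and \citet{feng}, with the convention that a passenger on board may always stay on board. For additive costs, we first bound the cost inequality within a passenger class on an arbitrary timetable. We then consider lines with constant capacity rates and Lipschitz costs that increase with trip duration at both ends, allowing fares but not crowding. As the headway $h$ and the vehicle size shrink together, both implicit- and explicit-priority equilibria converge along subsequences to DUEs. Our main result turns this limit into a method. For any network, any origin--destination pattern and finitely many classes, DUE with route and departure time choice is approximated by one arc-based \emph{linear} complementarity problem with $O(h^{-2})$ variables, which Lemke's algorithm always solves. On point-queue road networks, every solution yields departure rates under whose exact loading no traveler can gain more than $O(h)$. With on-board priority, where delays can jump, the same rate holds for average costs and for deviations that leave $O(h)$ spare seats at each boarding. The delay operator need not be monotone. The error constant may be exponential in the network size and the horizon, and we do not claim polynomial running time.
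\end{abstract}

\section{Introduction}

A commuter who reaches the platform early to be sure of a place on the train faces the same trade-off as a driver who leaves early to beat the queue at a bridge. Planners predict the two behaviors with different tools. The commuter is described by a schedule-based transit assignment, in which vehicles are discrete and boarding follows priority rules. The driver is described by a dynamic user equilibrium (DUE), in which time is continuous and identical travelers incur identical costs. This paper shows that the second model is the limit of the first. It also shows that the transit model provides a linear formulation of the road model that works on every point-queue network.

\subsection{Challenges}

Schedule-based models handle priority in two ways. Explicit models simulate boarding by dynamic network loading (DNL) and equalize the expected costs of passenger groups \citep{poon,hamdouch}. The implicit model of \citet{nguyen} instead lets a passenger switch only to routes on which higher-priority passengers leave room. \citet{feng} refined this model, wrote it as a complementarity problem, and proved existence. \citet{harks} studied a related model with on-board priority but without FCFS queues. Neither the explicit nor the implicit approach equalizes realized costs. Explicit models hide the differences within a group average, and \citet{feng} absorb them in multipliers called \emph{anxiety costs}. It has not been known how large these differences can be, or whether the two approaches agree when service is frequent.

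On the road side, DUE with route and departure time choice goes back to \citet{vickrey} and \citet{friesz}. Existence is known when delays are continuous \citep{meunier,bressan,hanexist,cominetti}, but computation is harder. Linear complementarity problem (LCP) formulations are available for a single bottleneck \citep{ramadurai,pang}, for corridors \citep{akamatsu15}, and for networks with a common destination \citep{sakai}; see also \citet{akamatsu01} for a common origin. The network formulations index each traveler by one reference time, such as the arrival time at the common destination. This device is unavailable for many-to-many demand, where the first-in-first-out condition is nonconvex \citep{carey}. General networks are therefore usually solved by iterating a path-based DNL. The convergence proofs for such methods need some form of monotonicity \citep{haneve,thong}, and the delay operator is not monotone in general \citep{mounce}. Simplicial methods \citep{scarf} avoid this assumption, but they call the DNL at every step and need it to be continuous. On-board priority destroys continuity, because a stream of full vehicles makes the waiting time jump.

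Results linking discrete and continuous equilibria are also limited. \citet{pang} proved convergence of a time-stepping scheme for one bottleneck. \citet{sering} proved that packet loadings converge when routes are fixed. \citet{olver} proved that packet equilibria converge for a single origin--destination (OD) pair with a given inflow.

\subsection{Our contributions}

We first show that FCFS forces the anxiety costs at a stop to telescope. This bounds the total cost inequality within a class on any timetable and for general additive costs, including crowding (Theorem~\ref{thm:rent}). The result needs one amendment to the earlier model: staying on board is always permitted. Section~\ref{sec:example} explains why.

We next let the headway $h$ tend to zero at fixed capacity rates. Costs now consist of fares and Lipschitz time costs, without crowding (Assumption~\ref{ass:limit}). All limit points of implicit- and explicit-priority equilibria are DUEs of one continuous model (Theorem~\ref{thm:limit}). That model respects on-board priority and contains Vickrey's point-queue network as a special case.

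Our main result, Theorem~\ref{thm:main}, holds under the same assumption. It gives an LCP that contains no paths and no DNL, proves that Lemke's algorithm always solves it, and bounds the error of every solution under \emph{exact continuous-time loading}. On road networks the gain from any deviation is $O(h)$. With on-board priority we obtain this rate on average and for deviations that leave a margin of $O(h)$ seats. To our knowledge, this is the first LCP approximation of DUE with a termination guarantee and an error rate for arbitrary many-to-many networks. It also yields the existence of a DUE under on-board priority.

The guarantees are for a fixed instance as $h\to0$. The constant in Theorem~\ref{thm:main} may be exponential in the network size and the horizon, and the number of pivots is only shown to be finite. Spillback is not modeled.

\subsection{Organization}

Section~\ref{sec:models} introduces the two models. Section~\ref{sec:analysis} bounds the cost inequality and identifies the high-frequency limit. Section~\ref{sec:lcp} presents the LCP, its solution algorithm and the error bound. Section~\ref{sec:worked} works through an example, and Section~\ref{sec:conclusion} concludes. Two proofs are given in the appendices.

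\section{The Two Models}\label{sec:models}

\subsection{Problem setting}

\textbf{Transit network.} A timetable is a finite set of runs. Each run visits a sequence of stops from a set $\mathcal S$, takes positive time between stops, and has the same positive capacity throughout. Passengers form a finite set $\mathcal K$ of classes. Class $k$ has an origin stop, a different destination stop, and a demand $d_k>0$. We write $D=\sum_k d_k$. Starting times are chosen from a finite grid with step $h$.

\medskip\noindent
\textbf{Event--activity graph.} We use the graph of \citet{feng}, without walking times. Each class has an origin node and a destination node. There is a set-out event for each origin stop and grid time, and there are arrival and departure events for each run at its stops. Event $E$ occurs at time $t(E)$. We call the set-out and arrival events at a stop its \emph{cohorts}. They are ordered by time, with ties broken by a fixed rule, and we write $E\prec E'$ if $E$ comes first. There are five kinds of arcs.
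\begin{itemize}
\item \emph{Access arcs} join an origin node to the set-out events at its stop.
\item \emph{Queuing arcs} $(E,J)$ join a cohort $E$ to each departure event $J$ at the same stop with $t(J)\ge t(E)$. They are called \emph{transfer arcs} if $E$ is an arrival event.
\item \emph{Riding arcs} join a departure event to the next arrival event of its run.
\item \emph{Dwelling arcs} join an arrival event to the next departure event of its run.
\item \emph{Egress arcs} join the arrival events at a destination stop to the destination node.
\end{itemize}
The graph is acyclic. A \emph{route} $r$ of class $k$ is a path from its origin node to its destination node. It carries flow $f_k^r\ge0$ and has cost $c_k^r=\sum_{A\in r}c_A^k$. The total flow on arc $A$ is $x_A$. A flow $f$ is \emph{feasible} if it meets all demands and no riding arc is loaded beyond capacity.

\subsection{User equilibrium with implicit priority}

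Let $u_J$ be the capacity of the run departing at $J$, and let $x_{\mathrm{dw}(J)}$ be the flow on the dwelling arc into $J$, or zero if there is none. The \emph{available capacity} of a queuing arc is
\[
q_{(E,J)}(x)=u_J-x_{\mathrm{dw}(J)}-\sum_{E'\preceq E}x_{(E',J)} .
\]
A queuing arc $A$ is \emph{available} if $q_A>0$. All other arcs are always available. A route is available if all its arcs are, and $\mu_k(f)$ denotes the least cost of an available route of class $k$.

If $E\prec E'$, then $q_{(E,J)}\ge q_{(E',J)}+x_{(E',J)}$. Hence every flow that respects the capacities has the following property, which we use throughout:
\begin{equation}\tag{F}\label{F}
\text{if $E\prec E'$ and $(E',J)$ is used or available, then $(E,J)$ is available.}
\end{equation}

\begin{definition}
A feasible flow $f$ is a \emph{user equilibrium with implicit priority} (UEIP) if $c_k^r\le\mu_k(f)$ for every used route. It is a \emph{refined} UEIP (R-UEIP) if no used route $r$ has a cheaper alternative whose arcs outside $r$ are all available. It is \emph{stable in the mean} if $\sum_r f_k^rc_k^r\le d_k\,\mu_k(f)$ for every $k$.
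\end{definition}

The first notion is due to \citet{nguyen} and the second to \citet{feng}. An R-UEIP is a UEIP, and a UEIP is stable in the mean.

\subsection{Illustrative example}\label{sec:example}

Those two papers also apply the test $q>0$ to dwelling arcs. To see why we do not, take a line that serves stops A, B and C, and let everybody travel from A to C. Fill the most convenient runs, and let each passenger reach A just as her run leaves. Every arc into a full run at B then has zero available capacity. Under the earlier test, nobody can move to a better run by coming to A slightly earlier, although she would be first in the queue. The flow is an equilibrium at every headway, with no queues and with unequal costs. Yet deleting the unused stop B would destroy this equilibrium.

Our convention removes this artifact. It agrees with \citet{harks}, who test capacity only on boarding. Since it permits more deviations, our equilibria are also equilibria in the earlier sense.

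\subsection{Dynamic user equilibrium}\label{sec:due}

\textbf{Lines and plans.} In continuous time, a line is a sequence of distinct stops served at a constant capacity rate. Each segment of a line has a riding time of at least $\tau>0$, and dwelling takes no time. The upstream end of a segment is its \emph{platform} $p$, with capacity rate $\nu_p>0$. There are $n$ platforms, and $\bar\nu=\max_p\nu_p$. A \emph{leg} is a ride between two stops of one line. A \emph{plan} $P$ is a sequence of legs from the origin to the destination that uses no segment twice. A class-$k$ passenger who starts at $t$ and arrives at $a$ incurs the cost
\[
\varphi_k(t)+\psi_k(a)+\gamma_k(P),
\]
where $\gamma_k(P)$ is a sum of nonnegative, class-specific segment fares. We speak of a \emph{road network} if every line has a single segment.

\medskip\noindent
\textbf{Loading.} A \emph{departure profile} $F$ gives, for each class and plan, a continuous cumulative departure curve $F_{k,P}$. The departures lie in a bounded interval, and those of class $k$ total $d_k$. Let $i$ index the legs of all class--plan pairs, and let $\tau_i$ be the riding time of leg $i$. By time $t$, a mass $U_i(t)$ has joined the queue for leg $i$ and a mass $V_i(t)$ has boarded. Thus $U_i=F_{k,P}$ on a first leg, and $U_{i+1}(t)=V_i(t-\tau_i)$ on later legs.

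Let $U_p$ and $V_p$ be the sums over the legs that board at $p$. Let $O_p(t)$ count the passengers who have passed through $p$ on board by time $t$; it is a sum of curves $V_i$, each delayed by at least $\tau$. The cumulative capacity left for boarding is $R_p(t)=\nu_pt-O_p(t)$. The queue uses this capacity in FCFS order:
\begin{align}
V_p(t)&=\min_{s\le t}\{U_p(s)+R_p(t)-R_p(s)\},\label{L1}\\
V_i(t)&=U_i(s)\quad\text{whenever $U_p(s)=V_p(t)$ and leg $i$ boards at $p$.}\label{L2}
\end{align}
Put $Y_p=R_p+U_p-V_p$. For $\varepsilon\ge0$, define
\[
\beta_p^\varepsilon(a)=\max\{b: R_p(b)\le Y_p(a)+\varepsilon\},\qquad \beta_p=\beta_p^0 .
\]
A passenger who joins the back of the queue at time $a$ boards at $\beta_p(a)$. If she first let $\varepsilon$ further seats go by, she would board at $\beta_p^\varepsilon(a)$. Composing these maps with the riding times gives the arrival time $\omega_P^\varepsilon(t)$ along plan $P$. We set
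\[
c_k(P,t;\varepsilon)=\varphi_k(t)+\psi_k(\omega_P^\varepsilon(t))+\gamma_k(P),\qquad c_k(P,t)=c_k(P,t;0).
\]
On a road network $O_p=0$, so $\beta_p(a)=a+(U_p(a)-V_p(a))/\nu_p$, which is Vickrey's point queue. In general, $\beta_p$ jumps over the periods in which vehicles pass through $p$ full.

\begin{proposition}\label{prop:loading}
Every departure profile has a unique loading. The functions $R_p$, $Y_p$ and $\beta_p^\varepsilon$ are nondecreasing, and $a\le\beta_p(a)\le a+2D/\nu_p$. For each leg $i$ boarding at $p$, the distribution $V_i$ is the image of $U_i$ under $\beta_p$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:loading}.
\end{proof}

\begin{definition}
A departure profile is a \emph{DUE} if there are numbers $\mu_k$ such that $c_k(P,t)\ge\mu_k$ for all $P$ and $t$, with equality for $F_{k,P}$-almost every $t$.
\end{definition}

\section{Analysis of the Implicit-Priority Model}\label{sec:analysis}

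Section~\ref{sec:rent} treats an arbitrary timetable under the first assumption below. The rest of the paper uses the second.

\begin{assumption}\label{ass:general}
Arc costs are nonnegative and may depend on the flow. There is $L\ge0$ with two properties. Starting one grid step earlier and boarding the same run adds at most $Lh$ to the cost. Transfer arcs satisfy $c^k_{(E,J)}\le c^k_{(E',J)}+L\,(t(E')-t(E))$ whenever $E\prec E'$.
\end{assumption}

\begin{assumption}\label{ass:limit}
Every class has a plan. The functions $\varphi_k$ and $\psi_k$ are $L$-Lipschitz, $\varphi_k$ is nonincreasing, and $\psi_k(a')-\psi_k(a)\ge\eta(a'-a)$ for all $a'\ge a$ and some $\eta>0$. The sum $\varphi_k(t)+\psi_k(t)$ is positive and tends to infinity as $|t|\to\infty$.
\end{assumption}

Assumption~\ref{ass:general} covers the costs in the experiments of \citet{feng}, including crowding. Assumption~\ref{ass:limit} covers the usual costs of travel time and schedule delay, provided a minute of earliness costs less than a minute of travel. Positivity can be arranged by adding a constant.

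\subsection{How unequal can costs be?}\label{sec:rent}

A passenger who pays less than $\mu_k(f)$ holds a place that others cannot get. The saving $\mu_k(f)-c_k^r$ is an upper bound on her anxiety cost in the sense of \citet{feng}. Let $H$ be the length of the timetable. Let $m_{k,s}$ be the largest number of class-$k$ passengers who transfer at stop $s$ out of a single arrival event.

\begin{theorem}\label{thm:rent}
Let Assumption~\ref{ass:general} hold and let $f$ be feasible. Suppose that class $k$ has an available route, and that routes starting at the first grid time cost at least $\mu_k=\mu_k(f)$. Then
\begin{equation}\label{eq:rent}
\sum_r f_k^r\,(\mu_k-c_k^r)_+\;\le\; Lh\,d_k+(\mu_k+LH)\sum_{s\in\mathcal S}m_{k,s}.
\end{equation}
If $f$ is stable in the mean, then $\sum_r f_k^r|c_k^r-\mu_k|$ is at most twice this bound.
\end{theorem}

\begin{proof}
For each node $E$, let $g(E)$ be the least cost of an available path from $E$ to the destination node, truncated at $\mu_k$. Then $g$ equals $\mu_k$ at the origin node and $0$ at the destination node. The quantity
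\[
w_A=\big(g(\mathrm{tail}(A))-c_A^k-g(\mathrm{head}(A))\big)_+
\]
vanishes on available arcs.

Take a used route $r$ with $c_k^r<\mu_k$, and let $J$ be its first departure event. By \eqref{F}, $J$ can be reached along available arcs by starting one step earlier. So $\mu_k$ is at most the cost of $r$ up to $J$, plus $Lh$, plus $g(J)$. After $J$, only transfer arcs can be unavailable. Summing along $r$ gives
\begin{equation}\label{eq:route}
\mu_k-c_k^r\le Lh+\sum_{\text{transfer arcs }A\in r}w_A .
\end{equation}

Now fix a stop $s$. Let $E_1\prec\dots\prec E_\ell$ be the arrival events at $s$ from which class $k$ uses a transfer arc with $w_A>0$. Let $w_i$ be the largest such value at $E_i$, attained on the arc $(E_i,J_i)$. Clearly $w_1\le g(E_1)$. For $i>1$, the arc $(E_{i-1},J_i)$ is available by \eqref{F}. Therefore
\[
g(E_{i-1})\le c^k_{(E_i,J_i)}+L\,(t(E_i)-t(E_{i-1}))+g(J_i)=g(E_i)-w_i+L\,(t(E_i)-t(E_{i-1})).
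\]
These inequalities telescope to $\sum_i w_i\le g(E_\ell)+LH\le\mu_k+LH$. At most $m_{k,s}$ passengers of class $k$ transfer out of each $E_i$. Weighting \eqref{eq:route} by the route flows now gives \eqref{eq:rent}.

If $f$ is stable in the mean, the total excess of costs over $\mu_k$ is at most the total shortfall. This gives the last claim.
\end{proof}

Thus costs within a class are nearly equal when the grid is fine and the class is spread over many vehicles. A passenger can benefit from being the last one admitted, but the benefits of successive cohorts at a stop add up to a bounded amount.

\subsection{The high-frequency limit}\label{sec:limit}

\textbf{The timetables $\Nh$.} Take a line network as in Section~\ref{sec:due} that satisfies Assumption~\ref{ass:limit}. Fix one plan $P_k$ for each class. Let $a_k$ be its riding time plus the sum of $D/\nu_p+1$ over its boarding platforms, and put
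\[
M=1+\max_k\{\varphi_k(0)+\psi_k(a_k)+\gamma_k(P_k)\}.
\]
Since $\varphi_k(t)+\psi_k(a)\ge\varphi_k(t)+\psi_k(t)+\eta(a-t)$ for $a\ge t$, we can choose $T$ so that
\begin{equation}\label{eq:window}
t\le a\ \text{ and }\ \varphi_k(t)+\psi_k(a)\le M\quad\Longrightarrow\quad -T+2\le t\le a\le T-2 .
\end{equation}
Let $0<h<h_0:=1/(n(2T+1))$. In the timetable $\Nh$, a line with capacity rate $\nu$ starts a run of capacity $\nu h$ at every multiple of $h$. Passengers also set out at multiples of $h$. Only events in $[-T,T]$ are kept.

An access arc to time $t$ costs $\varphi_k(t)+\psi_k(t)$, and egress arcs are free. An arc from time $t$ to time $t'$ costs $\psi_k(t')-\psi_k(t)$, plus the fare if it is a riding arc. Route costs then agree with Section~\ref{sec:due}, and Assumption~\ref{ass:general} holds.

\medskip\noindent
\textbf{Moving to an earlier run.} Suppose that a used or available route rides run $j'$ to stop $s$, and that the passenger can instead get on an earlier run $j$ of the same line and ride it to $s$. She can then continue as before. Indeed, her next arc is either an egress arc or a queuing arc from an earlier cohort, which is available by \eqref{F}. Her cost does not increase. In particular, a route that uses a segment twice can be shortened by staying on the first of the two runs. We say that a flow \emph{follows plans} if none of its used routes repeats a segment.

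\begin{lemma}\label{lem:reference}
Let a flow on $\Nh$ follow plans, respect the capacities, and have total mass at most $D$. Then each class has an available route that follows a plan and costs at most $M-1$.
\end{lemma}
\begin{proof}
At most $D/(\nu_ph)$ runs leave platform $p$ full. So a passenger who starts at time $0$ on $P_k$ and always takes the first available run arrives by $a_k$. This trip lies in $[-T,T]$ by \eqref{eq:window}.
\end{proof}

By Lemma~\ref{lem:reference} and \eqref{eq:window}, Theorem~\ref{thm:rent} applies to every feasible flow on $\Nh$ that follows plans. Its bound is at most
\begin{equation}\label{eq:Oh}
\big(Ld_k+(M+2LT)\,|\mathcal S|\,\bar\nu\big)\,h .
\end{equation}

The explicit approach fits the same framework. There, passengers choose a pair $(P,t)$ and board the first run with room, in priority order. The cost of a pair is the average cost of its users. If the pair is unused, its cost is that of a marginal passenger loaded by the same rule. At an \emph{explicit-priority equilibrium}, only pairs of least cost are used.

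\begin{proposition}\label{prop:explicit}
A feasible flow on $\Nh$ that arises from an explicit-priority equilibrium is stable in the mean.
\end{proposition}
\begin{proof}
Let $r$ be a cheapest available route, chosen so that it follows a plan $P$, and let $t$ be its starting time. Each run that $r$ boards has room left after serving the cohort of $r$ and all earlier cohorts. By induction over the legs, an actual or marginal passenger with the pair $(P,t)$ never falls behind $r$. So this pair costs at most $\mu_k(f)$, and hence so does every used pair.
\end{proof}

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:limit} hold and let $h\to0$ along a sequence. Let $f^h$ be feasible flows on $\Nh$ that follow plans, and suppose that the mean cost of each class is at most $\mu_k(f^h)+o(1)$. Then every subsequence has a further subsequence along which the cumulative departures converge uniformly to a DUE. Along it, the cumulative boardings converge uniformly to the loading of that DUE, and $\mu_k(f^h)$ converges to its equilibrium cost.
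\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The theorem applies to UEIPs and R-UEIPs that follow plans, and to explicit-priority equilibria. All three lead to the same continuous model, although they may select different DUEs when there are several.

\section{A Linear Formulation of Dynamic User Equilibrium}\label{sec:lcp}

Theorem~\ref{thm:limit} suggests computing a DUE by solving a timetable model. Section~\ref{sec:formulation} states the formulation and the main theorem. Section~\ref{sec:algorithm} proves that the formulation can be solved, and Section~\ref{sec:error} bounds its error.

\subsection{The formulation}\label{sec:formulation}

A passenger may let a run go by if she would catch the same connection anyway. To remove such ties, fix $\kappa\in(0,h]$ and add the \emph{surcharge} $\kappa(b+T+1)$ to every riding arc that departs at time $b$. Penalties of this kind are used against vehicle holding in system-optimal assignment \citep{long}. The surcharge is $O(h)$ on every route, and it is less than $1$ on a route that follows a plan. Let $\tilde c_A^k$ denote the surcharged arc costs.

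The variables are the arc flows $x_A^k$ of each class, node potentials $\pi_E^k$, and two numbers $v_A,\theta_A$ for each queuing arc. We put $x_A=\sum_kx_A^k$, set $v_A=0$ on the other arcs, and fix $\pi^k=M$ at the destination node of class $k$. Let $\delta_E^k$ equal $d_k$ at the origin node of class $k$ and zero elsewhere. The LCP is
\begin{subequations}\label{LCP}
\begin{align}
0\le x_A^k\ &\perp\ \tilde c_A^k+v_A+\pi^k_{\mathrm{tail}(A)}-\pi^k_{\mathrm{head}(A)}\ge0,\label{LCPa}\\
0\le \pi_E^k\ &\perp\ \delta_E^k+\sum_{A\text{ into }E}x_A^k-\sum_{A\text{ out of }E}x_A^k\ge0,\label{LCPb}\\
0\le v_A\ &\perp\ q_A(x)+\theta_A\ge0,\label{LCPc}\\
0\le \theta_A\ &\perp\ M-v_A\ge0,\label{LCPd}
\end{align}
\end{subequations}
where \eqref{LCPb} is imposed at every node except the destination node. This is a node--arc version of the refined problem of \citet{feng}, applied to $\Nh$, with no anxiety cost on dwelling arcs. A road link is treated as a shuttle that carries $\nu_ph$ travelers every $h$ time units.

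The usual loading mixes the members of a cohort proportionally, which is nonlinear. Here the multipliers $v_A$ decide who in a cohort goes first. We will see that cohorts have size $O(h)$, so this freedom matters little.

Given a solution, decompose it into route flows. For each class and plan, spread the passengers who start at grid time $t$ uniformly over $[t-h,t]$. This gives a departure profile $F$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:limit}, there is a constant $C$, depending only on the network, the demands and the cost functions, such that the following holds for all $h<h_0$ and $\kappa\in(0,h]$.
\begin{itemize}
\item[(a)] LCP~\eqref{LCP} has $O(|\mathcal K|\,n^2T^2h^{-2})$ variables, and Lemke's algorithm solves it in finitely many pivots. Every route decomposition of every solution is an R-UEIP for the surcharged costs and follows plans.
\item[(b)] Let $F$ be obtained from any such R-UEIP, and load it exactly by \eqref{L1}--\eqref{L2}. There are numbers $\mu_k$ such that, for every class $k$,
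\[
\sum_P\int|c_k(P,t)-\mu_k|\,dF_{k,P}(t)\le Ch,\qquad
c_k(P,t;Ch)\ge\mu_k-Ch\quad\text{for all }P,t.
\]
\item[(c)] On a road network, for every class $k$, every plan $P$ and every $t$ in the support of $F_{k,P}$,
\[
c_k(P,t)\le\inf_{P',\,t'}c_k(P',t')+Ch .
\]
\end{itemize}
\end{theorem}

\begin{corollary}
Under Assumption~\ref{ass:limit}, a DUE exists. As $h\to0$, every uniform limit point of the computed profiles is a DUE.
\end{corollary}
\begin{proof}
The surcharge is $O(h)$, so the flows in part (a) satisfy the hypothesis of Theorem~\ref{thm:limit}. Spreading moves each departure by at most $h$ and does not change the limits.
\end{proof}

\subsection{Solution algorithm}\label{sec:algorithm}

The refinement of \citet{feng} is what makes the equilibrium behave like a physical queue.

\begin{lemma}\label{lem:hold}
Let a flow on $\Nh$ respect the capacities. Suppose that, under the surcharged costs, no used route $r$ has a cheaper alternative whose arcs outside $r$ are available. Then the flow follows plans, and no passenger lets an available run go by at a platform where she boards.
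\end{lemma}
\begin{proof}
If a used route repeats a segment, stay on the first run. If it lets an available run go by, board that run. In both cases continue as in Section~\ref{sec:limit}. All new arcs are available, the original cost does not increase, and the surcharge strictly decreases. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\textbf{Size.} There are $O(nT/h)$ cohorts and $O(nT/h)$ departure events, and hence $O(n^2T^2h^{-2})$ arcs for each class.

\textbf{Termination.} We use the classical argument of \citet{lemke} and \citet{eaves}. With $y=(x,v)$ and $\lambda=(\pi,\theta)$, the LCP is the case $z=0$ of
\[
0\le y\perp Gy+e+B^{\mathsf T}\lambda+z\mathbf 1\ge0,\qquad 0\le\lambda\perp\xi-By\ge0 ,
\]
for suitable $G$, $e$, $B$ and $\xi\ge0$. The set $\{y\ge0:By\le\xi\}$ is bounded, because the graph is acyclic and $v\le M$. Apply the lexicographic perturbation, after which the system is nondegenerate and $\xi>0$. Lemke's algorithm starts from the ray on which $y=0$, $\lambda=0$ and $z$ is large. After finitely many pivots it reaches either a solution or a different ray of complementary points.

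Consider any such ray, with base point $(y,\lambda,z)$ and direction $(\hat y,\hat\lambda,\hat z)\ge0$. Boundedness gives $\hat y=0$. By complementarity, $(B^{\mathsf T}\hat\lambda)_j+\hat z=0$ whenever $y_j>0$, and $(By)_j=\xi_j$ whenever $\hat\lambda_j>0$. Hence
\[
0=y^{\mathsf T}(B^{\mathsf T}\hat\lambda+\hat z\mathbf 1)=\hat\lambda^{\mathsf T}\xi+\hat z\,\mathbf 1^{\mathsf T}y .
\]
It follows that $\hat\lambda=0$. Then $\hat z>0$, so $y=0$, and finally $\lambda=0$. This is the starting ray, so the algorithm ends at a solution.

\textbf{Conservation.} Take any solution. By \eqref{LCPb}, every arc used by class $k$ can be traced back to the origin node along used arcs. By \eqref{LCPa}, $\pi^k$ increases by $\tilde c_A^k+v_A$ along each of them. Access costs are positive, so $\pi^k>0$ at every node that receives flow. Hence flow is conserved there, and $x^k$ decomposes into routes with total mass at most $d_k$. Let $\pi_o^k$ be the potential of the origin node. Every route of class $k$ satisfies
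\begin{equation}\label{eq:potential}
\sum_{A\in r}(\tilde c_A^k+v_A)\ge M-\pi_o^k,
\end{equation}
with equality if it is used.

\textbf{Capacities.} We argue as in the existence proof of \citet{feng}. Suppose that $q_A<0$ for some $A=(E,J)$. Choose $J$ as early as possible, and then $E$ first in order. Then $\theta_A>0$, so $v_A=M$. No used route contains $A$, because equality in \eqref{eq:potential} would fail. Thus $q_A$ equals either the available capacity of the preceding queuing arc into $J$, or $u_J-x_{\mathrm{dw}(J)}$. The first is nonnegative by the choice of $E$. The second is nonnegative because, by the choice of $J$, the run is not overloaded before $J$. This contradiction shows that $q\ge0$, so the capacities are respected.

\textbf{Equilibrium.} By \eqref{LCPc}, $v_A=0$ on available arcs. Let $r$ be used, and let all arcs of $r'$ outside $r$ be available. Then $\sum_{A\in r'}v_A\le\sum_{A\in r}v_A$, so \eqref{eq:potential} shows that $r'$ is not cheaper than $r$. By Lemma~\ref{lem:hold}, the flow follows plans. By Lemma~\ref{lem:reference}, each class has an available route of surcharged cost less than $M$. Now \eqref{eq:potential} gives $\pi_o^k>0$, and \eqref{LCPb} shows that the demand is met.
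\end{proof}

\subsection{Error bound}\label{sec:error}

Fix an R-UEIP $f$ for the surcharged costs. Let $\mu_k<M$ be the least surcharged cost of an available route. Constants in $O(h)$ depend only on the network, the demands and the cost functions. By \eqref{eq:window}, all trips in $f$ lie in $[-T+2,T-2]$.

We first show that equilibrium itself limits the departure rates.

\begin{lemma}\label{lem:cohort}
At most $\bar\nu(n+L/\eta)h$ passengers of one class start on the same plan at the same time.
\end{lemma}
\begin{proof}
Let such a group have mass $m>n\bar\nu h$. Send a probe along the same plan, starting one step earlier and always taking the first available run. Initially all members of the group are \emph{behind} the probe, meaning that they are in a later cohort.

By \eqref{F}, the probe boards no later than any member who is behind it. Such a member stays behind unless she boards the probe's run, which holds at most $\bar\nu h$ passengers. There are at most $n$ legs, so a mass of at least $m-n\bar\nu h$ finishes on later runs than the probe. These runs are $h$ apart. Hence some member arrives at least $m/\bar\nu-nh$ after the probe.

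The probe's route is available, and its surcharge is no larger than that member's. Since the member cannot improve, $Lh\ge\eta\,(m/\bar\nu-nh)$.
\end{proof}

Let $U_i^h,V_i^h,O_p^h,R_p^h,Y_p^h$ be the right-continuous cumulative curves of $f$, defined as in Section~\ref{sec:due}. Curves without the superscript belong to the exact loading of $F$. There are finitely many plans, so Lemma~\ref{lem:cohort} and the vehicle capacities show that all jumps of $U_p^h$ are $O(h)$. They also show that $U_p$ is Lipschitz, with a constant independent of $h$.

The next lemma compares the two loadings by induction over time, as \citet{sering} do for packets.

\begin{lemma}\label{lem:loading}
Each cumulative curve of $f$ is uniformly within $O(h)$ of the corresponding exact curve.
\end{lemma}
\begin{proof}
Extend the timetable in both directions by empty runs. This does not affect Lemma~\ref{lem:hold}. We show that $f$ satisfies \eqref{L1} and \eqref{L2} up to $O(h)$, and then propagate the error.

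\textbf{Use of capacity.} The runs leaving $p$ during $(s,t]$ have total capacity within $\nu_ph$ of $\nu_p(t-s)$. So for all $s\le t$,
\[
V_p^h(t)\le U_p^h(s)+R_p^h(t)-R_p^h(s)+\nu_ph .
\]
Now let $s\le t$ be the time of the last run that leaves $p$ with room to spare. By Lemma~\ref{lem:hold}, $V_p^h(s)=U_p^h(s)$. All later runs up to time $t$ are full. For this $s$, therefore,
\[
V_p^h(t)\ge U_p^h(s)+R_p^h(t)-R_p^h(s)-\nu_ph .
\]
Thus \eqref{L1} holds, with an infimum, up to $\nu_ph$.

\textbf{Order of service.} By \eqref{F} and Lemma~\ref{lem:hold}, a passenger who joins the queue strictly earlier than another boards no later. Given $t$, let $s\le t$ be the latest joining time among those who have boarded by $t$. (If nobody has, take any $s<\min\{t,-T\}$.) Then $U_i^h(s-)\le V_i^h(t)\le U_i^h(s)$ for all legs $i$ boarding at $p$. Hence
\begin{equation}\label{eq:fifo}
V_i^h(t)=U_i^h(s)+O(h),\qquad V_p^h(t)=U_p^h(s)+O(h).
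\end{equation}

\textbf{Propagation.} Let $\Delta(t)$ be the largest error in any $U_i$ or $O_p$ up to time $t$. By the first step, $|V_p^h(t)-V_p(t)|=O(\Delta(t)+h)$. Take $s$ as in \eqref{eq:fifo}, and take $s'\le t$ with $U_p(s')=V_p(t)$. The increments of $U_i$ are bounded by those of $U_p$, so
\[
|U_i(s)-U_i(s')|\le|U_p(s)-V_p(t)|=O(\Delta(t)+h).
\]
Together with \eqref{L2} and \eqref{eq:fifo}, this gives $|V_i^h(t)-V_i(t)|=O(\Delta(t)+h)$.

On first legs, the error in $U_i$ is $O(h)$ by Lemma~\ref{lem:cohort}. Every other $U_i$, and every $O_p$, is built from curves $V_i$ delayed by at least $\tau$. Thus $\Delta(t+\tau)\le C'(\Delta(t)+h)$ for a constant $C'$, while $\Delta(-T)=0$. By Proposition~\ref{prop:loading}, both loadings are complete by a time that does not depend on $h$. A bounded number of steps therefore finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
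\textbf{Average cost.} Fix $k$ and $P$. For a passenger who starts at $t$ and arrives at $a$, put
\[
X=\psi_k(a),\qquad W=\mu_k-\gamma_k(P)-\varphi_k(t).
\]
Her cost without the surcharge differs from $\mu_k$ by $|X-W|$. Theorem~\ref{thm:rent} applies to the surcharged costs, with the bound \eqref{eq:Oh}. So the distributions of $X$ and $W$ under $f$ are within $O(h)$ in the Wasserstein-1 distance. Here distributions are not normalized.

Now pass from $f$ to the exact loading of $F$. The distribution of $W$ moves by $O(h)$, because starting times move by at most $h$. The distribution of $X$ moves by $O(h)$, by Proposition~\ref{prop:loading} and Lemma~\ref{lem:loading}, since arrivals lie in a bounded interval. In the exact loading, both $X=\psi_k(\omega_P^0(t))$ and $W$ are nondecreasing functions of $t$. A monotone coupling attains the Wasserstein-1 distance on the line. Hence $\int|X-W|\,dF_{k,P}=O(h)$, which is the first bound in (b).

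\textbf{Deviations.} Let $\varepsilon>0$. Consider a cohort at the stop of platform $p$ whose time is at most $a$, and let $b=\beta_p^\varepsilon(a)$. The available capacities of its arcs to the runs leaving $p$ during $(a,b]$ add up to at least
\[
R_p^h(b)-R_p^h(a)-\nu_ph-\big(U_p^h(a)-V_p^h(a)\big)=R_p(b)-Y_p(a)+O(h)=\varepsilon+O(h),
\]
where we used Lemma~\ref{lem:loading}. Choose $\varepsilon=C_0h$, with $C_0$ large enough to make this positive. Then one of these runs is available.

Now take any $P$ and $t$. A probe that starts at the grid time in $(t-h,t]$ and always takes the first available run arrives by $\omega_P^\varepsilon(t)$. If $c_k(P,t;\varepsilon)\le M$, its route lies in $\Nh$ by \eqref{eq:window}, and so
\[
\mu_k\le c_k(P,t;\varepsilon)+O(h).
\]
If $c_k(P,t;\varepsilon)>M$, this inequality follows from $\mu_k<M$. Since $c_k(P,t;\varepsilon)$ is nondecreasing in $\varepsilon$, part (b) follows.

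\textbf{Road networks.} Here $\beta_p^\varepsilon=(Y_p+\varepsilon)/\nu_p$, and $Y_p$ is Lipschitz uniformly in $h$. So $\omega_P^\varepsilon(t)$ is Lipschitz in $t$ and $\varepsilon$. By (b), $c_k(P,t)\ge\mu_k-O(h)$ for all $P$ and $t$.

Conversely, let a passenger of $f$ join the queue at $p$ at time $a$ and board at time $b$. Everyone who joined strictly earlier has boarded by $b$. Therefore
\[
\nu_p(b-a+h)\ge V_p^h(b)-V_p^h(a)\ge U_p^h(a)-V_p^h(a)-O(h).
\]
By Lemma~\ref{lem:loading}, $b\ge\beta_p(a)-O(h)$. Apply this to each leg of her plan $P$, using that the maps $\beta_p$ are nondecreasing and Lipschitz. If she started at $t$, she arrives no earlier than $\omega_P^0(t)-O(h)$. Her cost is at most $\mu_k$, so $c_k(P,t)\le\mu_k+O(h)$. The Lipschitz bound extends this to $[t-h,t]$, which proves (c).
\end{proof}

\section{A Worked Example}\label{sec:worked}

The order $h$ cannot be improved for this scheme, even at a single bottleneck. Take one link with capacity rate $1$ and one class with demand $3$. Up to a constant, let a traveler who starts at $t$ and leaves the queue at $b$ pay
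\[
2(b-t)+\max\{-b,\,2b\}.
\]
In Vickrey's equilibrium, travelers leave the queue during $[-2,1]$ and everybody pays $2$.

Let $h=1/N$, with $N$ large. For $-2N\le j<N$, fill the run at time $jh$ with travelers who start at
\[
t_j=\begin{cases}(\lceil j/2\rceil-N)h,& j\le0,\\ (2j-N)h,& j>0.\end{cases}
\]
They pay $2-h$ if $j$ is negative and odd, and $2$ otherwise. The empty run at time $1$ can be taken at cost $2$. Every other available route costs at least $\max\{2+h,-b\}$, where $b$ is the time of its run. The flow is therefore an R-UEIP, and it remains one under the surcharge with $\kappa=h/4$. A mass of $1$ saves $h$, so the left side of \eqref{eq:rent} equals $h$ for the original costs.

After spreading, the departure rate is $1$ on $[-2-h,-2]$ and $2$ on $[-2,-1]$. It then alternates between $0$ and $1$. Under exact loading, the first traveler meets no queue and pays $2+h$. A traveler who starts at $-1+h$ leaves the queue at time $0$ and pays $2-2h$. The gap in Theorem~\ref{thm:main}(c) is thus at least $3h$.

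\section{Conclusion}\label{sec:conclusion}

We have shown that FCFS boarding restores Wardrop's equal-cost principle as service becomes frequent, provided that passengers on board may always stay on board. Without crowding, the implicit and explicit approaches then share one continuous limit model. The implicit approach is also linear. It therefore gives a finite pivoting method, with a first-order error bound, for DUE on general point-queue networks, and a method with the weaker guarantee of Theorem~\ref{thm:main}(b) under on-board priority.

Several questions remain. Theorem~\ref{thm:rent} allows crowding, but our limit theorem does not, because loads might oscillate from run to run. The constant in Theorem~\ref{thm:main} comes from a worst-case propagation of errors, and we have not tested how the method performs on large networks. Finally, capacities and fares enter LCP~\eqref{LCP} linearly, which may be useful for network design under dynamic equilibrium.

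\appendix

\section{Proof of Proposition~\ref{prop:loading}}\label{app:loading}

We construct the loading in time steps of length $\tau$, starting before the first departure. Suppose it is known up to time $t$, and that the increments of each $V_p$ are bounded by those of $R_p$. Then all $U_i$ and $O_p$ are determined up to $t+\tau$. The through passengers at $p$ are among those who left the previous platform of the line. So $O_p$ grows at rate at most $\nu_p$, and $R_p$ is nondecreasing.

Equation~\eqref{L1} now defines a continuous nondecreasing function $V_p\le U_p$ whose increments are bounded by those of $R_p$. Equation~\eqref{L2} defines $V_i$ unambiguously, since $U_i$ is constant wherever $U_p$ is. This proves existence and uniqueness.

By \eqref{L1}, $R_p(t)-V_p(t)=\max_{s\le t}\{R_p(s)-U_p(s)\}$. This function is nondecreasing, and it is constant on every interval where $U_p>V_p$. Hence $Y_p$ and $\beta_p^\varepsilon$ are nondecreasing. Since $Y_p\ge R_p$, we have $\beta_p(a)\ge a$. Each passenger passes $p$ at most once, so $R_p(b)-Y_p(a)\ge\nu_p(b-a)-2D$ for $b\ge a$. This gives the upper bound on $\beta_p$.

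If $U_p(a)<V_p(t)$, then $a<t$ and $R_p(t)-R_p(a)\ge V_p(t)-V_p(a)>U_p(a)-V_p(a)$. Hence $\beta_p(a)<t$. If $U_p(a)>V_p(t)$ and $a\le t$, the queue is positive on $[a,t]$. Then $Y_p(a)=R_p(t)-V_p(t)+U_p(a)>R_p(t)$, and so $\beta_p(a)>t$. The last inequality is trivial if $a>t$. Thus the sets $\{a:\beta_p(a)\le t\}$ and $\{a:U_p(a)\le V_p(t)\}$ differ by a $U_p$-null set. By \eqref{L2}, their $U_i$-measure is $V_i(t)$. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

A \emph{trip} consists of a class, a plan with $\ell$ legs, a starting time $a_0$, and boarding times $b_1,\dots,b_\ell$. With $a_m=b_m+\tau_m$, these satisfy $b_m\ge a_{m-1}$. The trips within $[-T,T]$ form a finite union of compact polytopes. Each $f^h$ is a measure of mass $D$ on this space. Pass to a subsequence along which $f^h$ converges weakly to a measure $f$ and $\mu_k(f^h)\to\mu_k\le M$.

Define the cumulative curves of $f$ as before. Let $B_p$ be the joint distribution of joining and boarding times at platform $p$, and let $B_p^h$ be its counterpart for $f^h$. The capacity constraints pass to the limit on open intervals. Therefore all $V_i$ are Lipschitz, and the increments of $V_p$ are bounded by those of $R_p$.

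\medskip\noindent
\textbf{Step 1: equal costs.} By Theorem~\ref{thm:rent}, the bound \eqref{eq:Oh} and the hypothesis on mean costs, the integral of $|c_k^r-\mu_k(f^h)|$ under $f^h$ tends to zero. Cost is a continuous function of the trip. So almost every class-$k$ trip of $f$ costs exactly $\mu_k$.

It follows that the departure curves are continuous. Indeed, passengers with the same class, plan and starting time must arrive at the same time, since $\psi_k$ is strictly increasing, and arrival times have no atoms. Thus all $U_i$ and $V_i$ are continuous, and the cumulative curves converge uniformly.

\medskip\noindent
\textbf{Step 2: no better alternative.} For $b\ge a$, define
\[
Q_p(a,b)=R_p(b)-R_p(a)-B_p\big((-\infty,a]\times(a,b]\big),\qquad
\sigma_p(a)=\inf\{b>a:Q_p(a,b)>0\}.
\]
The function $Q_p$ is nonnegative, continuous and nondecreasing in $b$, and nonincreasing in $a$. Hence $\sigma_p$ is nondecreasing, and $Q_p(a,b)=0$ exactly when $b\le\sigma_p(a)$. Let $S_P(t)$ be the arrival time obtained by composing the maps $\sigma_p$ with the riding times along $P$. We claim that
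\begin{equation}\label{eq:lower}
\mu_k\le\varphi_k(t)+\psi_k(S_P(t))+\gamma_k(P)\qquad\text{for all }P,t .
\end{equation}
We may assume that the right side is less than $M$. Then all times involved lie in $[-T+2,T-2]$.

Take cohorts at the stop of $p$, one for each $h$, whose times have limit superior at most $a$. Take $b$ slightly larger than $\sigma_p(a)$. Since $Q_p(a,b)>0$ and boarding times have no atoms, for small $\varepsilon>0$ we have
\[
\nu_p(b-a-\varepsilon)-\big(O_p(b)-O_p(a)\big)-B_p\big((-\infty,a+\varepsilon]\times[a,b]\big)>0 .
\]
For small $h$, the available capacities from the given cohort to the runs in $[a+\varepsilon,b]$ add up to at least
\[
\nu_p(b-a-\varepsilon-h)-\big(O_p^h(b)-O_p^h(a)\big)-B_p^h\big((-\infty,a+\varepsilon]\times[a,b]\big).
\]
The last set is closed, so weak convergence shows that this is eventually positive. Hence the time of the first available run has limit superior at most $\sigma_p(a)$.

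Apply this to each leg, starting from the grid time in $(t-h,t]$. We obtain available routes whose arrival times have limit superior at most $S_P(t)$. This proves \eqref{eq:lower}.

\medskip\noindent
\textbf{Step 3: nobody boards before $\sigma_p$.} Fix a rational number $y$. If $a<y<\sigma_p(a)$, then $Q_p(a,y)=0$. So passengers who joined by time $a$ use all the boarding capacity in $(a,y]$, and
\[
B_p\big((a,\infty)\times(-\infty,y]\big)=0 .
\]
Let $a$ decrease to the infimum of such times. Joining times have no atoms, so the set $\{(a,b):a\le b<y<\sigma_p(a)\}$ is $B_p$-null. Taking the union over $y$ shows that $b\ge\sigma_p(a)$ almost everywhere.

\medskip\noindent
\textbf{Step 4: nobody boards after $\sigma_p$.} Fix a class and a plan. Let $S_m(a)$ be the final arrival time, computed with the maps $\sigma_p$, of a passenger who joins the queue for leg $m$ at time $a$. Let $S_{\ell+1}$ be the identity. By Step 3 and monotonicity, almost every trip satisfies
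\[
S_P(a_0)=S_1(a_0)\le S_2(a_1)\le\dots\le S_{\ell+1}(a_\ell)=a_\ell .
\]
Step 1 and \eqref{eq:lower} give $a_\ell\le S_P(a_0)$, so equality holds throughout.

Suppose that such a trip has $b_m>\sigma_p(a_{m-1})$, where $p$ is the platform of leg $m$. Then $S_{m+1}$ takes the value $a_\ell$ on an interval of positive length. A monotone function has only countably many such values, and arrival times have no atoms. So these trips form a null set. We conclude that $b=\sigma_p(a)$ for $B_p$-almost every $(a,b)$.

\medskip\noindent
\textbf{Step 5: the limit is the exact loading.} The set $\{a:\sigma_p(a)\le t\}$ is a half-line. If $s$ is its right endpoint, then $V_i(t)=U_i(s)$ for every leg $i$ boarding at $p$. This gives \eqref{L2}.

The inequality $\le$ in \eqref{L1} follows from $V_p\le U_p$ and the capacity constraint. If $U_p(t)>V_p(t)$, there is a time $a$ with $a<t<\sigma_p(a)$. All boarding capacity in $(a,\sigma_p(a)]$ is used, so $R_p-V_p$ is constant near $t$. Equality in \eqref{L1} therefore holds at the last time $s\le t$ with $U_p(s)=V_p(s)$. Hence the curves of $f$ are the loading of its departure profile.

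Finally, almost everyone who joins by time $a$ boards by $\sigma_p(a)$. So $Q_p(a,b)=R_p(b)-Y_p(a)$ for $b\ge\sigma_p(a)$. This quantity is zero at $b=\sigma_p(a)$ and positive afterwards. Thus $\sigma_p=\beta_p$ and $S_P=\omega_P^0$. Now \eqref{eq:lower} says that $c_k(P,t)\ge\mu_k$ everywhere, and Steps 1 and 4 give equality almost everywhere. The limit is a DUE. \qed

\end{document}
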